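# Worst-Case Errors of Grid Approximations to Stochastic Programs with Complete Fixed Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract.** The right-hand side and the technology matrix of a recourse problem with constant recourse costs depend affinely on $r$ random variables with values in $[0,1]$. Their distribution is replaced by one in which each variable takes at most $K$ values, the values and the joint probabilities being chosen freely. We determine the smallest attainable error, in the worst case over all joint distributions and all problems with a normalized Lipschitz constant. Its exact order is $K^{-4/3}$ for $r=2$, $1/(K\log K)$ for $r=3$, and $1/K$ for $r\ge4$. Hence the order $1/K$ given by Kall's error bound can be improved if and only if $r\le3$. For $r\ge4$ and densities of $L_p$-norm at most 2, the exact order is $K^{-2+1/p}$.

## I. Introduction

Consider the two-stage problem

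$$\min\{c'x+\psi(x)\mid x\in X\},\qquad \psi(x)=\int Q(x,t)\,dP(t),\tag{1}$$

with a convex polyhedron $X\subset\mathbb R^n$ and

$$Q(x,t)=\min\{q'y\mid Wy=b(t)-A(t)x,\ y\ge0\}.\tag{2}$$

Here $W$ and $q$ are constant. As in the last section of Kall [9], $A(t)$ and $b(t)\in\mathbb R^m$ are affine functions of a random vector $t\in\mathbb R^r$ with distribution $P$. Vector norms are Euclidean. Our assumptions are:

A.1) $\{Wy\mid y\ge0\}=\mathbb R^m$.

A.2) $\Pi=\{u\mid W'u\le q\}$ is not empty.

A.3) $P$ is concentrated on $T=[0,1]^r$.

A.4) For each $x\in X$, the function $Q(x,\cdot)$ is 1-Lipschitz.

By A.1) and A.2), $\Pi$ is a polytope and $Q(x,t)=\max_{u\in\Pi}u'(b(t)-A(t)x)$. If $X$ is bounded or $A$ is constant, A.4) only fixes the unit of cost. Thus $Q(x,\cdot)$ belongs to the class $\mathcal C$ of convex 1-Lipschitz functions on $\mathbb R^r$.

Conversely, every maximum of finitely many affine functions of $(t,x)$ has the form (2) with A.1) and A.2). To see this, put $b(t)-Ax=(t,1,x)$ and let $\Pi$ be the convex hull of the coefficient vectors. Consequently, if $P$ is replaced by a finite discrete distribution $\hat P$, and $\psi$ accordingly by $\hat\psi$, the supremum of $|\psi(x)-\hat\psi(x)|$ over all admissible problems and $x\in X$ equals

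$$D(P,\hat P)=\sup_{f\in\mathcal C}\Big|\int f\,dP-\int f\,d\hat P\Big|.$$

In [9] the data are discretized on a partition into intervals, and the size of the resulting program is discussed in terms of the number of realizations per variable. We therefore let $\mathcal G_K$, $K\ge2$, be the set of distributions under which each $t_i$ takes at most $K$ values, and study

$$\mathcal E_r(K)=\sup_P\ \inf_{\hat P\in\mathcal G_K}D(P,\hat P).\tag{3}$$

The letters $C$ and $\gamma$ denote positive constants which depend only on $r$ and may change from line to line. The following estimates are known. Part a) is the bound of [9, Theorem 7] in our normalization. Parts b) and c) come from the Edmundson–Madansky construction ([14], [4]).

**Theorem 1.** There is a $\hat P\in\mathcal G_K$ such that

a) $D(P,\hat P)\le\sqrt r/(2K)$ for arbitrary $P$;

b) $D(P,\hat P)\le CK^{-2}$ if the $t_i$ are independent, in particular if $r=1$;

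c) $D(P,\hat P)\le C\|\pi\|_{L_p}K^{-2+1/p}$ if $P$ has a density $\pi\in L_p$, $1\le p\le\infty$.

We recall the reasons. For a), round to the centres of $K^r$ equal cubes.

For b) with $r=1$, use as nodes the multiples of $1/k$ and the $j/k$-quantiles, where $k$ is about $K/2$. Define $\int f\,d\hat P=\int If\,dP$, with $If$ the piecewise linear interpolant. Between two nodes, $If-f$ is at most $1/k$ times the increase of the slope of $f$, and the probability is at most $1/k$. The error is thus at most $2/k^2$. Independent variables are treated one after the other.

For c), let $If$ be the multilinear interpolant on the equidistant grid. Then $0\le If-f\le C/K$, and $\int_T(If-f)\,dt\le C/K^2$ as in b). Hölder's inequality gives the claim.

The order in a) is optimal for the class of all Lipschitz integrands [5]. For convex integrands, however, the known results are of second order. For Lebesgue measure and $K^r$ arbitrary nodes the optimal order is $K^{-2}$ [10]. Second order bounds also hold for smooth integrands under dual quantization [15], and under product quantization of independent variables [13]. Scenarios adapted to the recourse function of a given problem are studied in [7]. For $r\ge2$ we know of no earlier estimate of (3) beyond $\gamma K^{-2}\le\mathcal E_r(K)\le CK^{-1}$.

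Our purpose is to close this gap. We show that $\gamma\,\varepsilon_r(K)\le\mathcal E_r(K)\le C\varepsilon_r(K)$, where

$$\varepsilon_r(K)=\begin{cases}K^{-2},&r=1,\\ K^{-4/3},&r=2,\\ (K\log K)^{-1},&r=3,\\ K^{-1},&r\ge4.\end{cases}\tag{4}$$

The lower bounds hold even if only one of the variables is restricted to $K$ values. They use recourse problems whose size grows with $K$.

## II. Lower Bounds

We construct distributions in which a small change of $t_1$ forces a much larger change of the other variables. The nested cubes used for this follow the pattern of Whitney's function with an interval of critical values [17].

**Lemma 1.** Let $M=2K$. There are a number $\sigma$ with $\gamma\varepsilon_r(K)\le\sigma\le1/(2M)$ and points $t^1,\dots,t^M\in T$ of norm at most 2 such that

$$t^j_1=j/M,\qquad \|t^i-t^j\|^2\ge\sigma|i-j|\quad\text{for all } i,j.\tag{5}$$

*Proof.* For $r=1$ take $\sigma=M^{-2}$. Coordinates beyond the fourth are set to zero, so we may assume $d=r-1\in\{1,2,3\}$.

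For $l\ge0$ and $N=2^{dl}$ we first find $v^1,\dots,v^N$ in a $d$-dimensional cube of side $L_l$ such that $\|v^i-v^j\|^2\ge|i-j|$. Start with one point and $L_0=0$. In step $l$, put $2^d$ copies of the previous cube into the corners of a cube of side

$$L_l=2L_{l-1}+2^{dl/2},$$

and number the points copy by copy. Different copies are at least $\sqrt N$ apart, so the inequality persists. The recursion gives

$$L_l\le3N\quad(d=1),\qquad L_l=l\sqrt N\quad(d=2),\qquad L_l\le4\sqrt N\quad(d=3).$$

Take the largest $l$ with $\sqrt N L_l\le M/3$, and put $\sigma=N/M^2$. In the three cases $N$ is at least $\gamma M^{2/3}$, $\gamma M/\log M$ and $\gamma M$. Also $N\le M/2$, because $L_l\ge\sqrt N$ for $l\ge1$. This proves the bounds on $\sigma$.

The points $\sqrt\sigma\,v^j$ fit into a cube of side $1/3$. Divide $1,\dots,M$ into consecutive blocks of length $N$, the last possibly shorter. In each block use a translate of these points as the last $d$ coordinates of the $t^j$, placed alternately in $[0,\frac13]^d$ and $[\frac23,1]^d$.

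Within a block, (5) holds by construction. If $|i-j|\ge N$, the first coordinate alone gives (5). In the remaining case $i$ and $j$ lie in adjacent blocks, $l\ge1$, and

$$\|t^i-t^j\|^2\ge\tfrac19\ge\sigma L_l^2\ge\sigma N\ge\sigma|i-j|.\qquad\text{q.e.d.}$$

**Theorem 2.** For every $r$ and $K$ there is a problem (1) satisfying A.1)–A.4), with constant $A$, with $n=2K$ and with $2K$ equally likely realizations of $t$, such that

$$\max_{x\in X}|\psi(x)-\hat\psi(x)|\ge\gamma\,\varepsilon_r(K)$$

for every finite discrete $\hat P$ under which $t_1$ takes at most $K$ values. In particular $\mathcal E_r(K)\ge\gamma\varepsilon_r(K)$.

*Proof.* Let $P$ be uniform on the points of Lemma 1. Put $a=\sigma M/2\le1/4$ and

$$\ell_j(t)=(t^j)'t-\tfrac12\|t^j\|^2,\qquad g(t)=\max_j\big[\ell_j(t)+a|t_1-j/M|\big].$$

By (5),

$$\ell_i(t^i)-\ell_j(t^i)=\tfrac12\|t^i-t^j\|^2\ge a|i-j|/M,\tag{6}$$

so that $g(t^i)=\ell_i(t^i)$. Let $X=[0,\sigma/4]^M$ and

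$$Q(x,t)=\tfrac13\max\Big\{g(t),\ \max_j[\ell_j(t)+x_j]\Big\}.$$

This is a recourse function by Section I. It satisfies A.4), since $\|t^j\|+a\le3$.

Given $\hat P$, let $J$ be the set of those $j$ for which $|t_1-j/M|\ge1/(2M)$ on the support of $\hat P$. Each value of $t_1$ excludes at most one $j$, hence $|J|\ge M/2$. Put $x_j=\sigma/4=a/(2M)$ for $j\in J$, and $x_j=0$ otherwise.

On the support of $\hat P$ we have $\ell_j+x_j\le g$ for all $j$. Therefore $\hat\psi(x)=\hat\psi(0)$. On the other hand, $g(t^i)=\ell_i(t^i)$ implies $Q(x,t^i)\ge Q(0,t^i)+x_i/3$, and so $\psi(x)-\psi(0)\ge\sigma/24$. At $x$ or at $0$ the error is at least $\sigma/48$. q.e.d.

In this example the random entries of $b$ are $t_1,\dots,t_r$ themselves, and $\Pi$ lies in the ball of radius 2. The constant $\delta$ of [9, Theorem 7] is therefore at most 2. For $r\ge4$, no choice of $K$ values per variable and of joint probabilities improves that theorem's bound for plain rounding by more than a constant factor.

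The error also appears in the optimal values, for a vector $c$ depending on $\hat P$. At a point where $|\psi-\hat\psi|$ is maximal, take for $-c$ a subgradient of the larger of the two functions.

For $r\ge4$ one distribution serves for all $K$.

**Theorem 3.** Let $r\ge4$. There is a distribution $P^*$ on $T$, with $t_1$ uniform on $[0,1]$, such that

$$\Big|\int\chi(t_1)\,d(P^*-\hat P)\Big|\le600\,D(P^*,\hat P)\tag{7}$$

for every 1-Lipschitz function $\chi:\mathbb R\to\mathbb R$, convex or not, and every finite discrete $\hat P$. If $t_1$ takes at most $K$ values under $\hat P$, then $D(P^*,\hat P)\ge1/(2400K)$.

*Proof.* Start with $[0,1]^3$. In step $i=1,2,\dots$ replace each cube by its eight corner cubes of side $(2^{-i}+8^{-i/2})/2$. These are at least $(\sqrt2-1)8^{-i/2}$ apart. The limit set has volume $1/8$.

The octal digits of $\theta\in[0,1)$ select a point $v(\theta)$ of this set. If $\theta$ and $\tilde\theta$ first differ in digit $i$, then $|\theta-\tilde\theta|\le8^{1-i}$. Hence

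$$\|v(\theta)-v(\tilde\theta)\|^2\ge|\theta-\tilde\theta|/50.$$

Let $P^*$ be the distribution of $t(\theta)=(\theta,v(\theta),0,\dots,0)$ for uniform $\theta$. With $a=1/100$ and $\ell_\theta(t)=t(\theta)'t-\frac12\|t(\theta)\|^2$, put

$$g(t)=\sup_\theta[\ell_\theta(t)+a|t_1-\theta|],\qquad f(t)=\sup_\theta[\ell_\theta(t)+a\chi(\theta)].$$

Both functions are convex and 3-Lipschitz. From $\chi(\theta)\le\chi(t_1)+|t_1-\theta|$ we obtain

$$f(t)-g(t)\le a\chi(t_1)\quad\text{for all }t.\tag{8}$$

As in (6), $g(t(\theta))=\ell_\theta(t(\theta))$, so (8) is an equality at every point $t(\theta)$. Thus

$$a\int\chi(t_1)\,d(P^*-\hat P)\le\int(f-g)\,d(P^*-\hat P)\le6D(P^*,\hat P).$$

Applying this also to $-\chi$ proves (7).

Finally let $\chi$ be the distance to the set of values of $t_1$ under $\hat P$. The set $\{\chi\le s\}$ has length at most $2Ks$, whence $\int_0^1\chi\ge1/(4K)$. q.e.d.

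A slight thickening of $P^*$ shows that the equidistant grid of Theorem 1 c) has the best possible order as well.

**Corollary 1.** Let $r\ge4$ and $1\le p\le\infty$. If the supremum in (3) is restricted to distributions with a density of $L_p$-norm at most 2, its exact order is $K^{-2+1/p}$.

*Proof.* Only the lower bound remains to be shown. Put $w=1/(4800K)$. Let $P_w$ be the distribution of

$$\big((1-w)\theta+w\tilde\theta,\ v(\theta),\ t_5,\dots,t_r\big),$$

where $\theta,\tilde\theta,t_5,\dots,t_r$ are independent and uniform on $[0,1)$. The vector $v(\theta)$ determines $\theta$ and is uniform on a set of volume $1/8$. So $P_w$ has a density with values $0$ and $8/w$. Let $P$ be the mixture of $P_w$, with weight $\tau=(w/8)^{1-1/p}$, and the uniform distribution on $T$. Its density has $L_p$-norm at most 2.

Given $\hat P\in\mathcal G_K$, take the distance function $\chi$ and the corresponding $f,g$ of the last proof. The function $h=\max(f,g)-g$ is nonnegative and 6-Lipschitz, and it depends only on $t_1,\dots,t_4$. By (8) it vanishes on the support of $\hat P$, while $h(t(\theta))=\chi(\theta)/100$. Therefore

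$$6D(P,\hat P)\ge\tau\int h\,dP_w\ge\tau\Big(\frac1{400K}-6w\Big)=\frac{\tau}{800K}.\qquad\text{q.e.d.}$$

## III. Error Bounds

Theorem 1 provides the upper bounds in (4) for $r=1$ and $r\ge4$. Throughout this section $r\in\{2,3\}$.

**Theorem 4.** For every distribution $P$ on $T$ there is a $\hat P\in\mathcal G_K$, concentrated on $T$, such that

$$D(P,\hat P)\le CK^{-4/3}\quad(r=2),\qquad D(P,\hat P)\le\frac{C}{K\log K}\quad(r=3).$$

By duality, the task is to bound the expectation of a difference of convex functions which is nonpositive on the grid. We cover the set where this difference is large by ellipsoids on which it is almost affine. The ellipsoids of small volume carry little probability. Each of the others is thin in a coordinate direction, and their positions are controlled by counting nearly critical values of a function of $r-1$ variables.

We may assume that $K$ is large. We may also use $11K$ values per variable, since this changes only $C$. A *gap* of a finite set $U\subset\mathbb R$ is an open interval between two neighbouring points of $U$.

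**Lemma 2.** There is a set $U\subset[-1,2]$ of at most $11K$ points with the following properties.

a) $U$ contains all multiples of $1/K$ in $[-1,2]$, and every gap has probability at most $1/K$ under each marginal of $P$.

b) If $B$ is the part of an ellipsoid on which an affine function is positive, and $B\cap U^r=\emptyset$, then $P(B)\le CK^{-1}\log K$.

c) $U^2$ meets every solid ellipse in $[-1,2]^2$ of area at least $K^{-7/4}/64$ whose horizontal and vertical chords are all shorter than $1/K$.

*Proof.* For a), take the $3K+1$ multiples and the $j/K$-quantiles, $j=1,\dots,K$, of each marginal.

The sets $B$ in b) form a family of bounded Vapnik–Chervonenkis dimension. By the $\varepsilon$-net theorem [6], there are $K$ points of $T$ meeting every member of probability greater than $CK^{-1}\log K$. Add their coordinates to $U$.

For c), add $K$ independent uniform points of $[-1,2]$. An ellipse as in c) has semiaxes at least $\gamma K^{-7/4}$. It therefore contains a triangle with vertices in $K^{-3}\mathbb Z^2$ and with at least a quarter of its area: shrink a largest inscribed triangle by the factor $0.9$ and round the vertices. There are at most $CK^{18}$ such triangles.

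The length of a horizontal chord of the triangle is a unimodal function of the height, bounded by $1/K$. Hence the chords at heights in $K^{-1}\mathbb Z$ have total length at least

$$K^{-3/4}/256-1/K\ge K^{-3/4}/300.$$

Their projections onto the horizontal axis are disjoint, because vertical chords are shorter than $1/K$. The random points miss all these projections with probability at most $\exp(-K^{1/4}/900)$. For large $K$, some choice therefore works for all the triangles. q.e.d.

Now fix $f,g\in\mathcal C$ and put

$$F(t)=f(t)+g(t)+\sqrt{1+\|t\|^2},\qquad \Gamma_z(p)=F(z)+F^*(p)-p'z,$$

where $F^*$ is the convex conjugate. The domain of $F^*$ lies in the ball of radius 3 and contains a ball of radius 1. Each $\Gamma_z$ is convex and has minimum 0.

The next lemma is a form of the counting of caps by volume in [1]. Its proof uses the logarithmic Laplace transform in the manner of Klartag [12] and of Bubeck and Eldan [3].

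**Lemma 3.** There are constants $\beta\ge1$ and $0<s_0\le1/(16\beta)$, depending only on $r$, with the following property. For $0<s\le s_0$ and $Z\subset T$, there are a finite set $Z_0\subset Z$ and ellipsoids $E_z$, $z\in Z_0$, centred at the origin, such that:

a) the sets $z+\frac12E_z$ cover $Z$, and $\sum_{z\in Z_0}1/\operatorname{vol}E_z\le Cs^{-r}$;

b) every $v\in E_z$ satisfies $\|v\|\le C\sqrt s\le1$ and $F(z+v)+F(z-v)-2F(z)\le2\beta s$;

c) if $E_z$ has width at most $\omega$ in the direction of the coordinate vector $e_k$, then $\Gamma_z\le\beta s$ on a segment of length $\gamma s/\omega$ parallel to $e_k$.

*Proof.* We use the following standard fact [11, Theorem 5 of the arXiv version]. There are $\gamma_0,C_0>0$, depending only on $r$, such that every upper semicontinuous log-concave density $\pi$ with mean 0 and identity covariance satisfies

$$\pi(p)\le C_0e^{-\gamma_0\|p\|}\ \text{ for all }p,\qquad \pi(p)\ge\gamma_0\ \text{ for }\|p\|\le\gamma_0.$$

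Increasing $C_0$, we may assume $\beta:=\log(C_0/\gamma_0)\ge1$.

For $z\in\mathbb R^r$ let $\pi_z$ be the density proportional to $\exp(-\Gamma_z/s)$. Let $m_z$ be its mean and $S_z$ its covariance. Write

$$\bar p=S_z^{-1/2}(p-m_z),\qquad \|v\|_z=(v'S_zv)^{1/2}/s,$$

so that $|(p-m_z)'v|\le s\|\bar p\|\,\|v\|_z$. Since $\Gamma_z/s=\log(\max\pi_z/\pi_z)$, the quoted fact gives

$$\Gamma_z(p)\ge s(\gamma_0\|\bar p\|-\beta)\ \text{ for all }p,\qquad \Gamma_z(p)\le\beta s\ \text{ for }\|\bar p\|\le\gamma_0.\tag{9}$$

Consequently, for $\|v\|_z\le\gamma_0$,

$$F(z+v)-F(z)-m_z'v=\sup_p\,[(p-m_z)'v-\Gamma_z(p)]\le\beta s.\tag{10}$$

The density $\pi_{z+v}$ equals $\pi_z(p)\exp((p-m_z)'v/s)$ divided by its integral. This integral is at least 1 by Jensen's inequality. If $\|v\|_z\le\gamma_0/2$, it follows for every vector $u$ that

$$u'S_{z+v}u\le\int((p-m_z)'u)^2\pi_{z+v}(p)\,dp\le u'S_zu\int C_0\|\bar p\|^2e^{-\gamma_0\|\bar p\|/2}\,d\bar p.$$

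Thus $\|\cdot\|_{z+v}\le\Lambda\|\cdot\|_z$ with a constant $\Lambda\ge1$. Put $\kappa=\gamma_0/(2\Lambda)$ and $E_z=\{v\mid\|v\|_z\le\kappa\}$. For $v\in E_z$ we have $\|v\|_{z+v}\le\gamma_0/2$, so the roles of $z$ and $z+v$ can be exchanged. Hence

$$\Lambda^{-1}\|\cdot\|_z\le\|\cdot\|_{z+v}\le\Lambda\|\cdot\|_z\qquad(v\in E_z).\tag{11}$$

Adding (10) for $v$ and $-v$ gives the last inequality in b). For $z\in T$, the second difference of $\sqrt{1+\|t\|^2}$ is at least $\gamma\min(\|v\|^2,1)$. This gives the rest of b) if $s_0$ is small.

The width in c) equals $2\kappa s\|S_z^{-1/2}e_k\|$. By (9), $\Gamma_z(m_z+\xi e_k)\le\beta s$ for $|\xi|\le2\gamma_0\kappa s/\omega$. This proves c).

For a), put $\vartheta=1/(2+2\Lambda^2)$. Choose a maximal set $Z_0\subset Z$ for which the sets $z+\vartheta E_z$ are disjoint. It is finite, since each $E_z$ contains the ball of radius $\kappa s/3$. For $\tilde z\in Z$, the set $\tilde z+\vartheta E_{\tilde z}$ meets some $z+\vartheta E_z$ with $z\in Z_0$. Applying (11) twice at a common point gives $\|\tilde z-z\|_z\le\vartheta\kappa(1+\Lambda^2)=\kappa/2$. This is the covering property.

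The map $z\mapsto m_z$ is the gradient of $s\log\int\exp((p'z-F^*(p))/s)\,dp$, whose Hessian $S_z/s$ is positive definite. The map is therefore injective, and its values lie in the ball of radius 3. Hence $\int\det(S_z/s)\,dz\le C$. Up to a constant factor, the integrand is $s^r/(\operatorname{vol}E_z)^2$. Integrating over the disjoint sets $z+\vartheta E_z$ and using (11) proves a). q.e.d.

Put

$$\nu(s)=s^{-1/2}\quad(r=2),\qquad \nu(s)=\frac1{s\log^2s}\quad(r=3).$$

The following auxiliary estimate is a quantitative Sard theorem. Without the logarithm it is a case of Yomdin's bound [18]. A closely related logarithmic estimate for separated point sets appears in [2]. We claim no novelty for it, and give a direct proof of the form needed here.

**Lemma 4.** Let $u:\mathbb R^{r-1}\to\mathbb R$ have a 2-Lipschitz gradient, and let $0<\sigma\le1/2$. Suppose that $\zeta^1,\dots,\zeta^N$ satisfy

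$$\|\zeta^j\|\le5,\qquad\|\nabla u(\zeta^j)\|\le\sqrt\sigma,\qquad|u(\zeta^i)-u(\zeta^j)|\ge\sigma\quad(i\ne j).$$

Then $N\le C\nu(\sigma)$.

*Proof.* If two of the points have distance $\Delta$, then $\sigma\le\sqrt\sigma\Delta+\Delta^2$, so $\Delta\ge\sqrt\sigma/2$. This settles $r=2$.

Let $r=3$, and number the points by increasing value of $u$. Choose a $(1/\sigma)$-Lipschitz function $\lambda$ with $\lambda(u(\zeta^j))=j$. For $v\in\mathbb R^2$ put $\varphi(v)=\lambda(u(\sqrt\sigma\,v))$, and let $\varrho(v)$ be the distance from $v$ to the set of points $v^j=\zeta^j/\sqrt\sigma$. Then $\varphi(v^j)=j$, and $\|\nabla\varphi\|\le1+2\varrho$ almost everywhere. Define

$$\Omega(R,H,\theta)=\{\varrho\le R,\ |\varphi-\theta|\le H\},\qquad \mu_k=\inf_{1\le\theta\le N}4^{-k}\operatorname{area}\Omega(2^k,4^k,\theta).$$

On the disc of radius $1/4$ about $v^j$ we have $|\varphi-j|\le1/2$. Hence $\mu_0\ge\pi/16$.

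Let $\chi(\xi)=\min(1,\max(0,2-|\xi|))$ and $w=\chi(\varrho/2^k)\,\chi((\varphi-\theta)/4^k)$. The function $w$ is Lipschitz, equals 1 on $\Omega(2^k,4^k,\theta)$, and vanishes outside $\Omega(2^{k+1},2\cdot4^k,\theta)$. Its first factor varies only where $\varrho\ge2^k$, so $\|\nabla w\|\le4^{-k}(1+3\varrho)$. The planar Sobolev inequality $\|w\|_{L_2}\le\|\nabla w\|_{L_1}$ yields

$$2^k\sqrt{\mu_k}\le4^{-k}\int_{\Omega(2^{k+1},\,2\cdot4^k,\,\theta)}(1+3\varrho)\,dv\qquad(1\le\theta\le N).\tag{12}$$

Let $l\ge1$ with $4^l\le N-1$, let $\theta_0\in[1,N]$, and put $\Omega_0=\Omega(2^l,4^l,\theta_0)$. The $\theta\in[1,N]$ with $|\theta-\theta_0|\le4^l/2$ fill an interval of length at least $4^l/2$. For these $\theta$ and $k<l$, the domain in (12) lies in $\Omega_0$. A given $v$ belongs to it only for $\theta$ in an interval of length $4\cdot4^k$. Integration over $\theta$ therefore gives

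$$\tfrac12\,4^l\sqrt{\mu_k}\le4\int_{\Omega_0\cap\{\varrho\le2^{k+1}\}}2^{-k}(1+3\varrho)\,dv.$$

The sum of $2^{-k}(1+3\varrho)$ over all $k\ge0$ with $2^{k+1}\ge\varrho$ is at most 14. Summing over $k<l$ and taking the infimum over $\theta_0$, we obtain

$$\mu_l\ge\frac1{112}\sum_{k<l}\sqrt{\mu_k}.$$

By induction, $\mu_l\ge(l+1)^2/448^2$.

For large $N$, take the largest admissible $l$. The set $\{\varrho\le2^l\}$ lies in a disc of radius $5/\sqrt\sigma+\sqrt N$. Thus $N\log^2N\le C(1/\sigma+N)$, which implies $N\le C\nu(\sigma)$. q.e.d.

We now count the slopes of segments on which $F^*$ is almost affine. Pavlica and Zajíček [16] found a connection between segments on convex surfaces and tangent planes of differences of convex functions. The regularization of such differences used below goes back to Hiriart-Urruty [8].

**Lemma 5.** Let $0<s\le s_0$ and $a>0$. Let $z^1,\dots,z^N\in T$ have $k$-th coordinates at mutual distances at least $10\beta s/a$. Suppose that each $\Gamma_{z^j}$ is at most $\beta s$ on a segment of length $2a$ parallel to $e_k$. Then $N\le C\nu(s)/a$.

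*Proof.* Let $k=1$. The $j$-th segment contains two points $(\xi,\eta^j)$ and $(\xi+a,\eta^j)$, where $\xi$ is a multiple of $a$. Both lie in the ball of radius 3, so at most $6/a$ values of $\xi$ occur. It suffices to show that each value belongs to at most $C\nu(s)$ indices $j$.

Fix such a $\xi$. For $\tau\in\{\xi,\xi+a\}$ consider the Moreau envelope

$$H_\tau(\zeta)=\min_\eta\big[F^*(\tau,\eta)+\tfrac12\|\zeta-\eta\|^2\big],\qquad\zeta\in\mathbb R^{r-1}.$$

It is convex and has a 1-Lipschitz gradient. For an index $j$ belonging to $\xi$, write $z^j=(z_1^j,\bar z)$. Completing the square gives

$$H_\tau(\zeta)=\tau z^j_1-F(z^j)+\zeta'\bar z-\tfrac12\|\bar z\|^2+R_\tau(\zeta),$$

$$R_\tau(\zeta)=\min_\eta\big[\Gamma_{z^j}(\tau,\eta)+\tfrac12\|\zeta-\eta-\bar z\|^2\big]\ge0.$$

At $\zeta^j=\eta^j+\bar z$ we have $R_\tau(\zeta^j)\le\beta s$. A nonnegative function $R$ with a 1-Lipschitz gradient satisfies $\|\nabla R\|^2\le2R$. The function $u=H_{\xi+a}-H_\xi$, which does not depend on $j$, therefore satisfies

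$$|u(\zeta^j)-az^j_1|\le\beta s,\qquad\|\nabla u(\zeta^j)\|\le\sqrt{8\beta s}.$$

The values $u(\zeta^j)$ are at least $8\beta s$ apart, and $\|\zeta^j\|\le5$. Lemma 4 applies with $\sigma=8\beta s$. q.e.d.

*Proof of Theorem 4.* Let $G=U^r$, with $U$ from Lemma 2. The set $\mathcal C-\mathcal C$ is convex and contains $\pm\mathcal C$, and the distributions on $G$ form a compact simplex. By the minimax theorem,

$$\min_{\hat P\text{ on }G}D(P,\hat P)\le\sup_{h\in\mathcal C-\mathcal C}\Big[\int h\,dP-\max_Gh\Big].\tag{13}$$

Since $\operatorname{dist}(\cdot,T)\in\mathcal C$, projecting $\hat P$ onto $T$ at most doubles $D(P,\hat P)$. The projection acts coordinatewise and does not increase the number of values. It thus suffices to prove $\int h\,dP\le C\varepsilon_r(K)$ whenever $h=f-g$ with $f,g\in\mathcal C$ and $h\le0$ on $G$.

By Lemma 2 a), $h\le2/K$ on $T$. For $0<s\le1/K$ apply Lemma 3 to $Z=\{t\in T\mid h(t)>4\beta s\}$. We shall show that

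$$P(Z)\le C\Big[K^{-11/4}(\log K)\,s^{-1-r/2}+\frac{\nu(s)}{K^2s}\Big].\tag{14}$$

Let $z\in Z_0$ and $E=E_z$. Choose subgradients $p_f,p_g$ of $f,g$ at $z$, and put $\alpha(v)=h(z)+(p_f-p_g)'v$. For $v\in E$, convexity and Lemma 3 b) give

$$0\le f(z+v)-f(z)-p_f'v\le f(z+v)+f(z-v)-2f(z)\le2\beta s.$$

The same holds for $g$, so $|h(z+v)-\alpha(v)|\le2\beta s$. In particular,

$$v\in E,\ \alpha(v)>2\beta s\quad\Longrightarrow\quad z+v\notin G.\tag{15}$$

It also follows that the convex sets

$$B_z=z+\{v\in\tfrac12E\mid\alpha(v)>2\beta s\},\qquad z\in Z_0,$$

cover $Z$. They miss $G$ by (15). Since $\alpha(0)>2\beta s$, the set $B_z$ contains $z$ and one half of the ellipsoid $z+\frac12E$. Hence it contains a translate $\tilde z+\frac14E$.

Call $E$ *small* if its intersection with some two-dimensional coordinate plane has area less than $K^{-7/4}$. Then $\operatorname{vol}E\le CK^{-7/4}s^{(r-2)/2}$ by Lemma 3 b). By Lemma 3 a), at most $CK^{-7/4}s^{-1-r/2}$ of the ellipsoids are small. By Lemma 2 b), their sets $B_z$ contribute at most the first term of (14).

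Suppose now that $E$ is not small. We claim that $(4/K)e_i\in E$ for all indices $i$ with at most one exception. Assume that 1 and 2 are both exceptions. If $r=2$, put $z^*=\tilde z$. If $r=3$, the section of $E$ by the $(e_1,e_3)$-plane has area at least $K^{-7/4}$, and its chords parallel to $e_1$ are shorter than $8/K$. So $E$ has width at least $K^{-3/4}/8$ in direction $e_3$. For large $K$, the set $\tilde z+\frac18E$ then contains a point $z^*$ whose third coordinate is a multiple of $1/K$. In both cases the ellipse

$$z^*+\tfrac18\big(E\cap\operatorname{span}(e_1,e_2)\big)\subset B_z$$

meets $G$ by Lemma 2 c). This contradiction proves the claim.

Choose $k$ such that $(4/K)e_i\in E$ for all $i\ne k$. Suppose that a point of $B_z$ had its $k$-th coordinate in $U$. Round each of its other coordinates to an adjacent multiple of $1/K$, in a direction in which $\alpha$ does not decrease. Each of these at most two displacements lies in $\frac14E$. The resulting point belongs to $G\cap(z+E)$, contrary to (15).

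Therefore the projection of $B_z$ onto the $k$-th axis lies in a single gap $I$ of $U$. We have $z_k\in I$, and $E$ has width at most $4|I|$ in direction $e_k$.

Fix $k$ and $w=2^{-i}/K$, $i\ge0$. Consider the gaps which arise in this way and satisfy $w/2<|I|\le w$, and choose one point $z$ for each. By Lemma 3 c), each $\Gamma_z$ is at most $\beta s$ on a segment of length $2a$ parallel to $e_k$, where $a=\gamma s/w$. The separation required in Lemma 5 is $10\beta s/a=Cw$. The gaps are disjoint and longer than $w/2$, so a fixed fraction of the chosen points has this separation. Hence there are at most $Cw\,\nu(s)/s$ such gaps.

Summing over $w$ and $k$, we find at most $C\nu(s)/(Ks)$ pairs $(k,I)$. Each satisfies $P(t_k\in I)\le1/K$. This proves (14).

Finally, with $\varepsilon=\varepsilon_r(K)$,

$$\int h\,dP\le4\beta\varepsilon+4\beta\int_\varepsilon^{1/K}P(h>4\beta s)\,ds.$$

By (14), the last integral is at most a constant times

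$$K^{-11/4}(\log K)\,\varepsilon^{-1}+K^{-2}\varepsilon^{-1/2}=K^{-17/12}\log K+K^{-4/3}\qquad(r=2),$$

$$K^{-11/4}(\log K)\,\varepsilon^{-3/2}+\frac1{K^2\varepsilon\log^2K}=K^{-5/4}(\log K)^{5/2}+\frac1{K\log K}\qquad(r=3).$$

Both expressions are at most $C\varepsilon_r(K)$. q.e.d.

## IV. Final Remarks

Kall [9] regards the discretization as practicable because the data often depend on five or fewer random variables. By (4), the worst case changes from second order to first order within that range. Dependence is responsible for this, since independent variables permit the order $K^{-2}$ for every $r$.

The lower bounds concern the number of values per variable. They do not bound the number of freely placed scenarios. Indeed, the distribution of Theorem 2 consists of $2K$ scenarios, and yet for $r\ge4$ every grid of $K^r$ scenarios with $K$ values per variable leaves an error at least $\gamma/K$. For strongly dependent data the product structure itself can thus be the main source of error.

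Three restrictions should be noted. The orders (4) are uniform over all problems satisfying A.1)–A.4), and a single fixed problem may permit faster convergence. Theorem 4 is an existence statement with large constants: the grid is obtained from quantiles and random samples, but we give no efficient method for computing the probabilities in (13). Finally, Theorem 4 uses the convexity of $Q(x,\cdot)$. If $q$ also depends on $t$, the lower bounds remain valid, but we have not determined the optimal orders for $r\le3$.
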